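# A Short Convergence Proof for the Natural Policy Gradient Primal-Dual Method from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

*Safe Reinforcement Learning from Human Feedback* (Safe RLHF) maximizes helpfulness under a harmlessness constraint when only human judgments are observed. Liu, Kline and Wei (2026) proposed a natural policy gradient primal-dual method for this problem. Their main theorem states a dimension-free $\mathcal O(1/\sqrt T)$ rate over $T$ iterations, up to feedback and truncation errors. We derive this rate from three short lemmas, without strong duality, optimal multipliers or occupancy measures. The original statement needs one correction: it places no condition on the number $N$ of rollouts per estimate. We prove it with the original algorithm and step sizes whenever $N\ge\sqrt T\log|\mathcal A|$, where $\mathcal A$ is the action set. We also show that the stated bound cannot hold uniformly over three-state problems when $N=o(\sqrt T)$.

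## 1 Introduction

Aligning a language model requires a balance between helpfulness and harmlessness. Safe RLHF (Dai et al., 2023) treats the first as an objective and the second as a constraint. Liu et al. (2026) model the task as a discounted constrained Markov decision process (CMDP). Their algorithm, NPGPD-HF, runs the primal-dual method of Ding et al. (2020) on advantages estimated from human comparisons. Each estimate uses $N$ rollouts of length $H$, with $M$ evaluators per query. For the primal step size $2\log|\mathcal A|$, their main theorem (Theorem 3.1 there) bounds the optimality gap and the constraint violation by $\mathcal O(\mathcal E)$, where

$$
\mathcal E:=\frac1{\sqrt T}+L\sqrt{\frac{\log M}{M}}+\frac{\gamma^H}{1-\gamma}.
$$

Here $\gamma$ is the discount factor and $L$ is a constant of the preference model. The hidden constants, displayed in their Appendix E, depend only on $\gamma$, $L$ and the Slater margin $\xi$.

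That proof uses more than a dozen lemmas. It imports strong duality for CMDPs, convexity of the set of occupancy measures, and a perturbation lemma for the constraint. It also has a gap. Their Lemma E.2 bounds only the mean of the advantage error, while their Lemma E.3 applies this bound after weighting by the next policy, which is computed from the same error.

In this paper, we remove this dependence by a change of measure along trajectories. Both guarantees then follow from one saddle point inequality.

**Summary of contribution:**

Theorem 3.1 bounds the gap and the violation for every $N$ and every primal step size. Its proof uses only Jensen's inequality, Hoeffding's lemma, elementary variance bounds and telescoping sums. It keeps the constant independent of the numbers of states and actions, removes the factor $\log M$, and treats the violation with the positive part inside the expectation. At the original step sizes it gives $\mathcal O(\mathcal E+\log|\mathcal A|/N)$.

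We therefore obtain the bound of Liu et al. under a condition on $N$ that they do not state. Theorem 4.1 shows that such a condition is unavoidable: for fixed $N$, the worst-case gap is at least of order $T^{-1/4}$. Their second, zeroth-order algorithm is not considered here.

## 2 Preliminary

**Infinite Horizon Discounted CMDP:** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. The reward $r$ and the utility $g$ take values in $[0,1]$. The initial distribution is $\rho$, the threshold is $b\ge0$, and $\gamma\in[0,1)$. We write $B=1/(1-\gamma)$.

Let $\mathbb E_s^\pi$ denote expectation over a trajectory $(s_j,a_j)_{j\ge0}$ of the policy $\pi$ started at $s$. For a per-step reward $\diamond$, put $V_\diamond^\pi(s)=\mathbb E_s^\pi\sum_j\gamma^j\diamond(s_j,a_j)$, and let $V^\pi_\diamond(\rho)$ be its mean under $\rho$. The advantage is

$$
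A_\diamond^\pi(s,a)=\diamond(s,a)+\gamma\,\mathbb E[V_\diamond^\pi(s')\mid s,a]-V_\diamond^\pi(s).
$$

Its discounted sum along a trajectory of any policy $\pi'$ telescopes. This gives the performance difference identity (Kakade and Langford, 2002):

$$
V_\diamond^{\pi'}(s)-V_\diamond^\pi(s)=\mathbb E_s^{\pi'}\sum_{j\ge0}\gamma^jA_\diamond^\pi(s_j,a_j).\tag{1}
$$

**Human Feedback:** A truncated trajectory $\tau$ has returns $R_\diamond^H(\tau)=\sum_{j=0}^H\gamma^j\diamond(s_j,a_j)$ for $\diamond\in\{r,g\}$. They lie in $[0,G(H)]$, where $G(H)=(1-\gamma^{H+1})B$.

A *pairwise* query on $(\tau,\tau')$ has latent value $x=R_\diamond^H(\tau)-R_\diamond^H(\tau')$. An *absolute* query on $\tau$ has latent value $x=R_g^H(\tau)-b$. Each type of query has a known link function $\sigma$. The evaluators return $M$ independent bits of mean $\sigma(x)$, and their average $\hat p$ is decoded as

$$
\hat x=\sigma^{-1}\big(\operatorname{clip}[\hat p,\ \sigma(-G(H)),\ \sigma(G(H))]\big),
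$$

where $\operatorname{clip}$ projects its first argument onto the interval between the other two.

**Assumption 2.1.** Each link function is continuous and strictly increasing on $[-B,B]$, and its inverse is $L$-Lipschitz on the image of this interval.

Liu et al. write the endpoint as $G(1/(1-\gamma))$. Their decoder inverts the link on $[-G(H),G(H)]$ for arbitrary $H$, so we read the endpoint as $\sup_HG(H)=B$. Their other conditions on the links are not needed.

**Problem Formulation:** Let $V_r^\star$ be the largest value of $V_r^\pi(\rho)$ subject to $V_g^\pi(\rho)\ge b$.

**Assumption 2.2 (Slater condition).** Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}(\rho)-b\ge\xi>0$.

The multiplier is kept in $[0,K]$ with $K=2B/\xi$, which is $\bar\sigma_\lambda$ in Liu et al. The assumption gives $b\le B$ and $\xi\le B$, so $K\ge2$. For random iterates $(\pi_t,\lambda_t)$, define

$$
u_t=V_g^{\pi_t}(\rho)-b,\qquad \bar u=\frac1T\sum_{t<T}u_t,\qquad \bar V=\frac1T\sum_{t<T}\mathbb E V_r^{\pi_t}(\rho),\qquad \bar\lambda=\frac1T\sum_{t<T}\mathbb E\lambda_t.
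$$

The quantities to be bounded are

$$
\mathrm{Gap}=V_r^\star-\bar V,\qquad \mathrm{Viol}=\mathbb E\big[\max\{-\bar u,0\}\big].
$$

## 3 NPGPD-HF: Convergence for Every Number of Rollouts

### 3.1 Algorithm

We restate Algorithm 1 of Liu et al. The policy is $\pi_t(a\mid s)\propto\exp\theta_t(s,a)$, and the initial values are $\theta_0=0$ and $\lambda_0=0$. Iteration $t$ has three steps.

**Step 1: Collect trajectories.** In each of $N$ rounds, run $\pi_t$ to obtain a trajectory $\tau(s)$ from each state, a trajectory $\tau(s,a)$ from each state-action pair, and one trajectory from $\rho$. All are sampled independently.

**Step 2: Estimate from human feedback.** For $\diamond\in\{r,g\}$, let $\hat A_{\diamond,t}(s,a)$ be the average over the rounds of the decoded pairwise queries on $(\tau(s,a),\tau(s))$. Let $\hat h_t$ be the average of the decoded absolute queries on the trajectories from $\rho$.

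**Step 3: Update the policy and the multiplier.** With $\hat A_t=\hat A_{r,t}+\lambda_t\hat A_{g,t}$ and $\alpha=\eta_1B$, set

$$
\theta_{t+1}=\theta_t+\alpha\hat A_t,\qquad \lambda_{t+1}=\operatorname{clip}[\lambda_t-\eta_2\hat h_t,\ 0,\ K].\tag{2}
$$

Throughout the paper, $\eta_2=(1-\gamma)/\sqrt T$.

### 3.2 Analysis

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. For every $\eta_1>0$ and all $T,N,M,H\ge1$, NPGPD-HF satisfies*

$$
\max\{\mathrm{Gap},\mathrm{Viol}\}\le4(1+K)^2B^6\left(\frac1{\sqrt T}+\frac L{\sqrt M}+\frac{\gamma^H}{1-\gamma}+\frac{\log|\mathcal A|}{\eta_1T}+\frac{\eta_1}N\right).
$$

Appendices B and C contain the whole proof.

**Insights:** The first three terms correspond to the three terms of $\mathcal E$. The fourth equals $1/(2T)$ at the original step size. The last is the cost of the correlation between the sampling noise and the policy computed from it. More evaluators do not remove this cost, because they all judge the same random trajectories.

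**Corollary 3.1.** *Let $\eta_1=2\log|\mathcal A|$ and $M\ge2$. If $N\ge\log|\mathcal A|/\mathcal E$, and in particular if $N\ge\sqrt T\log|\mathcal A|$, then*

$$
\max\{\mathrm{Gap},\mathrm{Viol}\}\le\mathcal O\left(\frac1{\sqrt T}+L\sqrt{\frac{\log M}M}+\frac{\gamma^H}{1-\gamma}\right),
$$

*with a constant depending only on $\gamma$ and $\xi$.*

These are the two bounds of Liu et al. For smaller $N$, including $N=1$, one can instead take $\eta_1=\sqrt{N\log|\mathcal A|/T}$. The last two terms of Theorem 3.1 then sum to $2\sqrt{\log|\mathcal A|/(NT)}$.

## 4 Lower Bound: The Condition on the Rollouts Is Needed

### 4.1 Construction

Take states $\{\mathsf{start},\mathsf{bonus},\mathsf{end}\}$, actions $\{0,1\}$, logistic links, and $\gamma=b=1/2$. The process begins at $\mathsf{start}$. From there, either action leads to each of the other two states with probability $1/2$. Those states both lead to $\mathsf{end}$. For parameters $\Delta,\nu\in(0,1]$, the only nonzero rewards and utilities are

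$$
r(\mathsf{start},0)=\Delta,\qquad g(\mathsf{start},1)=1,\qquad r(\mathsf{bonus},\cdot)=\nu.
$$

Always playing action $1$ gives the Slater margin $\xi=1/2$, so $K=8$.

### 4.2 Analysis

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all positive integers $N,T$ with $N\le c\sqrt T$, there are $\Delta,\nu$ such that NPGPD-HF with $\eta_1=2\log|\mathcal A|$ satisfies, for every $H\ge1$,*

$$
\lim_{M\to\infty}\mathrm{Gap}\ge c\min\left\{\frac1N,\ \frac1{T^{1/4}}\right\}.
$$

The proof is in Appendix D.

**Insights:** Sampling noise moves the policy away from the constraint boundary in both directions. The multiplier quickly corrects unsafe moves, while overly safe moves are corrected only by the small reward $\Delta$. The policy is therefore too cautious on average.

As $M,H\to\infty$, $\mathcal E$ tends to $1/\sqrt T$. Hence, when $N=o(\sqrt T)$, the bound $\mathrm{Gap}\le C\mathcal E$ fails for every constant $C$ that depends only on $\gamma,\xi,L,|\mathcal S|,|\mathcal A|$. For $T^{1/4}\le N\le c\sqrt T$, the lower bound matches the $1/N$ term of Theorem 3.1.

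## 5 Conclusion

A change of measure and one saddle point inequality suffice to analyze NPGPD-HF. At the original step sizes, the rate stated by Liu et al. holds with $\sqrt T\log|\mathcal A|$ rollouts, and the order $\sqrt T$ is necessary.

Two questions remain. We have not shown that the factor $\log|\mathcal A|$ is necessary. Also, the rewards in Theorem 4.1 depend on $T$ and $N$. The example thus refutes the uniform bound derived by Liu et al., but it does not decide whether a bound for fixed $N$ holds with a constant that depends on the entire CMDP.

# Supplementary Materials

## A Related work

**RLHF.** Decoding return differences through an inverse link is due to Zhang and Ying (2024). The algorithm and the target rate studied here are those of Liu et al. (2026). Chen et al. (2026) analyze a log-barrier algorithm under the same kind of feedback.

**Constrained Markov Decision Process.** The closest proof is that of Ding et al. (2020, 2022) for exact advantages, which Liu et al. follow. From it, and from Agarwal et al. (2021), we keep the idea of bounding the softmax normalizer by the one-step improvement and telescoping. Reducing policy optimization to a bound at each state goes back to Even-Dar et al. (2009). Jain et al. (2022) give such a reduction for CMDPs. Their analysis of these updates uses a vanishing primal step, sup-norm error bounds and strong duality. Lan (2021) treats bias and sampling error separately in the unconstrained case.

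**Lagrangian games and change of measure.** Our dual estimate is the online gradient bound of Zinkevich (2003). Appendix C adapts the argument behind Theorem 1 of Cotter et al. (2018), which obtains feasibility from an approximate equilibrium. Bounding multipliers through a Slater point is classical (see Nedić and Ozdaglar, 2009), and Fan et al. (2026) use it for natural policy gradient. The Jensen step in Lemma B.2 is a form of the Donsker–Varadhan inequality, which Russo and Zou (2016), among others, use to separate a data-dependent choice from the data. We apply it to whole trajectories, which avoids a union bound over states and actions.

## B Supporting Lemmas

Let $\mathbb E_t$ denote expectation given everything before iteration $t$, so that $\pi_t$ and $\lambda_t$ are fixed. Write $V_t^\pi=V_r^\pi+\lambda_tV_g^\pi$ and $A_t=A_r^{\pi_t}+\lambda_tA_g^{\pi_t}$. Define the centered estimate and its error by

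$$
\tilde A_t(s,a)=\hat A_t(s,a)-\sum_{a'}\pi_t(a'\mid s)\hat A_t(s,a'),\qquad \zeta_t=\tilde A_t-A_t.
$$

Centering does not change a softmax, so (2) gives

$$
\pi_{t+1}(a\mid s)=\frac{\pi_t(a\mid s)\,e^{\alpha\tilde A_t(s,a)}}{Z_t(s)},\qquad Z_t(s)=\sum_a\pi_t(a\mid s)\,e^{\alpha\tilde A_t(s,a)}\ge1.\tag{3}
$$

The last inequality is Jensen's. The first lemma contains all that we need about the feedback.

**Lemma B.1.** *Let $\epsilon=L/(2\sqrt M)+\gamma^{H+1}B$, $\beta=2(1+K)\epsilon$ and $v=4(1+K)^2B^2/N$. For all $t,s,a$ and $y\ge0$,*

$$
|\hat h_t|\le B,\qquad|\mathbb E_t\hat h_t-u_t|\le\epsilon,\qquad|\mathbb E_t\zeta_t(s,a)|\le\beta,\qquad\mathbb E_te^{y\zeta_t(s,a)}\le e^{y\beta+y^2v/2}.\tag{4}
$$

*Proof.* Consider a query with latent value $x$, and let $x^\circ=\operatorname{clip}[x,-G(H),G(H)]$. Clipping is nonexpansive and a bit has variance at most $1/4$. Given the trajectories, we therefore have

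$$
\mathbb E|\hat x-x^\circ|\le L\,\mathbb E|\hat p-\sigma(x)|\le\frac L{2\sqrt M}.
$$

Truncation lowers each return by an amount in $[0,\kappa]$, where $\kappa=B-G(H)=\gamma^{H+1}B$. For a pairwise query, $x^\circ=x$, so $\mathbb E_tx^\circ$ is within $\kappa$ of the true advantage. For an absolute query, $x\in[-B,G(H)]$, so both $\mathbb E_tx^\circ$ and $u_t$ lie in $[\mathbb E_tx,\mathbb E_tx+\kappa]$. Thus every decoded value has bias at most $\epsilon$ and magnitude at most $B$. This proves the first three claims.

Hoeffding's lemma (1963) states that $\mathbb Ee^{y(X-\mathbb EX)}\le e^{y^2d^2/2}$ whenever $|X|\le d$. Given the past, $\tilde A_t(s,a)$ is an average of $N$ independent terms bounded by $d=2(1+K)B$. Applying the lemma to each term, together with the third claim, gives the fourth. ∎

The next two lemmas use only the recursion (2) and the bounds (4). They hold for any constants $\epsilon,\beta,v\ge0$ for which (4) is true.

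**Lemma B.2.** *For every $t$ and $s$,*

$$
\frac1\alpha\mathbb E_t\log Z_t(s)\le\mathbb E_t\big[V_t^{\pi_{t+1}}(s)-V_t^{\pi_t}(s)\big]+B\beta+\alpha B^2v.
$$

*Proof.* By (3), $\alpha A_t=\log Z_t-\log\big(e^{\alpha\zeta_t}\pi_t/\pi_{t+1}\big)$. Fix the outcome of iteration $t$, and sum this identity over the first $k\ge1$ steps of a trajectory of $\pi_{t+1}$:

$$
\begin{aligned}
\log Z_t(s)-\alpha\,\mathbb E_s^{\pi_{t+1}}\sum_{j<k}A_t(s_j,a_j)
&\overset{(a)}\le\log\mathbb E_s^{\pi_{t+1}}\prod_{j<k}\frac{\pi_t(a_j\mid s_j)}{\pi_{t+1}(a_j\mid s_j)}\,e^{\alpha\zeta_t(s_j,a_j)}\\
&\overset{(b)}=\log\mathbb E_s^{\pi_t}\prod_{j<k}e^{\alpha\zeta_t(s_j,a_j)}\\
&\overset{(c)}\le\log\mathbb E_s^{\pi_t}\frac1k\sum_{j<k}e^{\alpha k\zeta_t(s_j,a_j)}.
\end{aligned}
$$

In (a), we drop the terms $\log Z_t(s_j)\ge0$ with $j\ge1$ and use Jensen's inequality. Step (b) holds because the product of policy ratios is the likelihood ratio of the two trajectory laws. Step (c) is the inequality of arithmetic and geometric means.

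The trajectory now follows $\pi_t$, which does not depend on the samples of iteration $t$. By Jensen's inequality and (4), the last line has conditional mean at most $\alpha k\beta+\alpha^2k^2v/2$.

Finally, average over $k\ge1$ with the probabilities $(1-\gamma)\gamma^{k-1}$. Under this law $\Pr(k>j)=\gamma^j$, the mean of $k$ is $B$, and the mean of $k^2$ is $(1+\gamma)B^2\le2B^2$. By (1), the expected sum of advantages becomes $V_t^{\pi_{t+1}}(s)-V_t^{\pi_t}(s)$. Dividing by $\alpha$ completes the proof. ∎

We can now prove the saddle point inequality.

**Lemma B.3.** *Every policy $\pi$ satisfies*

$$
V_r^\pi(\rho)+\bar\lambda\big(V_g^\pi(\rho)-b\big)+K\,\mathrm{Viol}\le\bar V+\delta,\tag{5}
$$

*where*

$$
\delta=\frac{\log|\mathcal A|}{\eta_1T}+\frac{3(1+K)^2B^2}{\sqrt T}+2K\epsilon+2B^2\beta+\eta_1B^4v.
$$

*Proof.* **The primal update.** Since $\pi_0$ is uniform and $\pi_T(a\mid s)\le1$, iterating (3) gives

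$$
\alpha\sum_{t<T}\tilde A_t(s,a)\le\log|\mathcal A|+\sum_{t<T}\log Z_t(s).
$$

Take expectations, use $\mathbb EA_t\le\mathbb E\tilde A_t+\beta$, and apply Lemma B.2. The multiplier moves by at most $\eta_2B=1/\sqrt T$ per step, so $V_t^{\pi_{t+1}}\le V_{t+1}^{\pi_{t+1}}+B/\sqrt T$. The values $V_t^{\pi_t}(s)\in[0,(1+K)B]$ then telescope. For every $(s,a)$ we get

$$
\frac1T\sum_{t<T}\mathbb EA_t(s,a)\le\delta_1:=\frac{\log|\mathcal A|}{\alpha T}+\frac{(1+K)B}T+\frac B{\sqrt T}+2B\beta+\alpha B^2v.
$$

For any fixed policy $\pi$, identity (1) with the rewards $r+\lambda_tg$ now yields

$$
V_r^\pi(\rho)+\bar\lambda\big(V_g^\pi(\rho)-b\big)-\bar V-\frac1T\sum_{t<T}\mathbb E[\lambda_tu_t]\le B\delta_1.\tag{6}
$$

**The dual update.** For every $\ell\in[0,K]$, nonexpansiveness of clipping gives

$$
(\lambda_{t+1}-\ell)^2\le(\lambda_t-\ell)^2-2\eta_2(\lambda_t-\ell)\hat h_t+\eta_2^2B^2.
$$

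Summing over $t$, we obtain

$$
\frac1T\sum_{t<T}(\lambda_t-\ell)\hat h_t\le\frac{(K^2+1)B}{2\sqrt T}.
$$

This holds on every sample path, so we may take $\ell=K\mathbf 1\{\bar u<0\}$, for which $\mathbb E[-\ell\bar u]=K\,\mathrm{Viol}$. To replace $\hat h_t$ by $u_t$, note that (4) implies

$$
\big|\mathbb E[\lambda_t(\hat h_t-u_t)]\big|\le K\epsilon,\qquad \mathbb E\Big|\frac1T\sum_{t<T}(\hat h_t-u_t)\Big|\le\epsilon+\frac B{\sqrt T}.
$$

The second bound uses that the differences $\hat h_t-\mathbb E_t\hat h_t$ are orthogonal and have variance at most $B^2$. Hence

$$
\frac1T\sum_{t<T}\mathbb E[\lambda_tu_t]+K\,\mathrm{Viol}\le\delta_2:=\frac{(1+K)^2B}{2\sqrt T}+2K\epsilon.\tag{7}
$$

Add (6) and (7), and use $B\delta_1+\delta_2\le\delta$. ∎

## C Proof of Theorem 3.1

**We first bound the optimality gap.** For a feasible policy $\pi$, the second and third terms of (5) are nonnegative. Hence $\mathrm{Gap}\le\delta$.

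**We next bound the constraint violation.** There are two cases.

- Suppose $\bar\lambda\ge K/2$, and take $\pi=\bar\pi$ in (5). Since $\bar\lambda\xi\ge B\ge\bar V$, we get $K\,\mathrm{Viol}\le\delta$.
- Suppose $\bar\lambda<K/2$. The numbers $\bar\lambda$, $\bar V$, $\mathrm{Viol}$ and $\delta$ are deterministic, so (5) applies to every realization of $\pi_t$. Averaging over $t$ and over realizations gives $\bar\lambda\,\mathbb E\bar u+K\,\mathrm{Viol}\le\delta$. Since $\mathbb E\bar u\ge-\mathrm{Viol}$, we get $(K/2)\,\mathrm{Viol}\le\delta$.

In both cases $\mathrm{Viol}\le2\delta/K\le\delta$. Substituting the values of $\epsilon,\beta,v$ from Lemma B.1 into $\delta$ gives the stated bound. ∎

## D Proof of Theorem 4.1

Let $w\in(0,1/3]$ be an absolute constant, to be fixed at the end, and put $c=w^8$. In this section, $\mathcal O(\cdot)$ hides absolute constants that do not depend on $w$. Choose

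$$
m=\max\{N,\lceil T^{1/4}\rceil\},\qquad\Delta=w^2/m,\qquad\nu=\sqrt{8N\Delta}\le1.
$$

The hypothesis $1\le N\le w^8\sqrt T$ gives

$$
w^{-4}\le T^{1/4}\le m\le w^2\sqrt T.\tag{8}
$$

**Step 1: The limiting recursion.** Fix $T,N,H$ and let $M\to\infty$. All latent values lie in $[-G(H),G(H)]$, so each decoded value converges in probability to its latent value. There are finitely many truncated trajectories, and both their probabilities and the updates are continuous in $(\theta_t,\lambda_t)$. By induction on $t$, the iterates converge in law to those with exact decoding. The value $V_r^{\pi_t}(\rho)$ is bounded and continuous in $\theta_t$, so $\mathrm{Gap}$ converges too. We may therefore assume exact decoding. For $H\ge1$ there is no truncation error.

Let $x_t=\theta_t(\mathsf{start},1)-\theta_t(\mathsf{start},0)$ and $f(x)=(1+e^{-x})^{-1}-\frac12$. Then $u_t=\pi_t(1\mid\mathsf{start})-\frac12=f(x_t)$. The optimal policy plays each action with probability $1/2$, so

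$$
\mathrm{Gap}=\Delta\,\mathbb E\bar u.
$$

The baseline trajectory $\tau(\mathsf{start})$ is shared by the two actions and cancels in $x_t$. Thus

$$
x_{t+1}=x_t+\alpha(\lambda_t-\Delta+z_t),\qquad\alpha=4\log2\in(2,3).
$$

Here $z_t$ is $\nu/(4N)$ times a sum of $2N$ independent uniform signs, which record the rollouts that visit $\mathsf{bonus}$. These signs are independent of the past, and $\mathbb Ez_t^2=\nu^2/(8N)=\Delta$. Moreover, $\mathbb E_t\hat h_t=u_t$ and $|\hat h_t|\le1/2$.

**Step 2: The multiplier is small on average.** The error $\zeta_t$ equals $\pi_t(0\mid\mathsf{start})z_t$ at $(\mathsf{start},1)$ and $-\pi_t(1\mid\mathsf{start})z_t$ at $(\mathsf{start},0)$. It vanishes elsewhere. By Hoeffding's lemma, (4) holds with $\epsilon=\beta=0$ and $v=\Delta$.

By (8), $1/\sqrt T\le\Delta$, so Lemma B.3 holds with $\delta=\mathcal O(\Delta)$. Applying it to the policy that always plays action $1$ gives $\bar\lambda/2\le\Delta+\delta=\mathcal O(\Delta)$.

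From now on, let $t$ be uniform on $\{0,\dots,T-m-1\}$ and independent of the run, and put $U=\frac1m\sum_{k<m}u_{t+k}$. Since $m/T\le w^2\le1/2$,

$$
\mathbb E\lambda_{t+k}\le2\bar\lambda=\mathcal O(\Delta)\quad(0\le k\le m),\qquad|\mathbb EU-\mathbb E\bar u|\le\frac mT\le w^2.\tag{9}
$$

**Step 3: The negative part of $U$ is small.** We claim that

$$
\lambda_{t+m}\ge-\eta_2\sum_{k<m}\hat h_{t+k}.
$$

If the multiplier is never clipped at $K=8$ during these $m$ steps, this follows from $\lambda_t\ge0$ and $\lambda_{j+1}\ge\lambda_j-\eta_2\hat h_j$. Otherwise $\lambda_{t+m}\ge8-m\eta_2/2\ge m\eta_2/2$, because $m\eta_2\le1$, and the claim again holds.

The differences $\hat h_j-u_j$ are orthogonal. Using $\eta_2=1/(2\sqrt T)$, (8) and (9), we obtain

$$
\mathbb E\max\{-U,0\}\le\frac{\mathbb E\lambda_{t+m}}{\eta_2m}+\frac1{2\sqrt m}=\mathcal O\left(\frac{w^2\sqrt T}{m^2}+w^2\right)=\mathcal O(w^2).\tag{10}
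$$

**Step 4: The absolute value of $U$ is not small.** For $k<m$, let $W_k=\sum_{j<k}z_{t+j}$. Then $\mathbb EW_k^2\le w^2$, and (9) gives

$$
\mathbb E|x_{t+k}-x_t-\alpha W_k|=\mathcal O(m\Delta)=\mathcal O(w^2).
$$

Since $|f'|,|f''|\le1$, Taylor's formula yields

$$
\mathbb E\big|U-u_t-\alpha f'(x_t)Y\big|=\mathcal O(w^2),\qquad Y:=\frac1m\sum_{k<m}W_k.
$$

The variable $Y$ is a weighted sum of independent signs and is independent of $x_t$. As $m\ge2$, it satisfies

$$
\mathbb EY^2=\frac\Delta{m^2}\sum_{i<m}i^2\ge\frac{w^2}8,\qquad\mathbb EY^4\le3(\mathbb EY^2)^2.
$$

Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge w/5$. Therefore

$$
\mathbb E\big[\,|u_t+\alpha f'(x_t)Y|\ \big|\ x_t\big]\overset{(a)}\ge\max\big\{|u_t|,\ \alpha f'(x_t)\,\mathbb E|Y|\big\}\overset{(b)}\ge\frac w{20}.
$$

Step (a) uses the symmetry of $Y$. For (b), either $|u_t|\ge1/4$, or else $\alpha f'(x_t)=\alpha(1/4-u_t^2)\ge1/4$. It follows that

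$$
\mathbb E|U|\ge\frac w{20}-\mathcal O(w^2).\tag{11}
$$

**Step 5: Combining the estimates.** Since $U=|U|-2\max\{-U,0\}$, the bounds (9)–(11) give $\mathbb E\bar u\ge w/20-\mathcal O(w^2)$. Fix $w$ small enough that the right side is at least $w/40$. Because $m\le2\max\{N,T^{1/4}\}$,

$$
\mathrm{Gap}=\Delta\,\mathbb E\bar u\ge\frac{w^3}{40m}\ge\frac{w^3}{80}\min\left\{\frac1N,\ \frac1{T^{1/4}}\right\}.
$$

Finally, $w^3/80\ge w^8=c$ for $w\le1/3$. ∎
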